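# THE OPTIMAL GLOBAL CONVERGENCE RATE FOR MULTI-LAYERED OPTIMAL TRANSPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-layered optimal transport (MLOT) sends mass through a chain of layers whose intermediate distributions are unknown. Its entropic version is solved by Sinkhorn-type iterations, whose global rates in Hilbert's metric depend on the Birkhoff coefficient $\gamma=\tanh(\Delta/4)$ of the Gibbs kernels. The rate stated for MLOT-Sinkhorn is informative only for $\gamma<0.62$, and the best rate we know of for an arbitrary number of layers is $\gamma$. In this paper, we give an algorithm with the same cost per iteration and the global rate
$$\frac{1-\sqrt{1-\gamma^2}}{1+\sqrt{1-\gamma^2}}=\tanh^2(\Delta/8).$$
The guarantee holds for every $\gamma<1$. Its constants do not depend on the number of layers, their sizes, the marginals, or the entropy weight $\tau$ on the intermediate distributions. The iteration count for accuracy $\delta$ falls from order $e^{\Delta/2}\log(1/\delta)$ to $O(e^{\Delta/4}(\Delta^2+\log(1/\delta)))$. We also determine, for every $\tau\ge0$, the best depth-uniform rate of any algorithm that communicates between adjacent layers. For $\tau=0$, our algorithm attains it exactly.

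## 1 INTRODUCTION

Entropic optimal transport owes much of its use in machine learning to the Sinkhorn algorithm [10], which needs only matrix-vector products. The paper [2] carries this approach over to $K$ layers, with prescribed distributions at the two ends and free distributions in between. Its main convergence result, Proposition 4, states that for $\tau=0$ the error of MLOT-Sinkhorn after $l$ iterations is $O(\vartheta^l)$, where
$$\vartheta=\frac{\gamma^2(\gamma+2)}{2-2\gamma^2-\gamma^3}.$$
This number lies in $(0,1)$ only if $\gamma<(\sqrt5-1)/2$, whereas $\gamma$ typically approaches $1$ as the regularization decreases. For a related iteration, Watanabe and Isobe [19] prove the rate $\gamma$ for all $K$ and the rate $\gamma^2$ for $K=3$.

We ask for the best rate that holds at every depth. Overrelaxation is a natural candidate, but its optimal rate comes from a local analysis, and the layers create two obstacles to a global one. First, the natural preconditioner consists of the optimal intermediate distributions, which are unknown. Second, the dual objective is a sum over layers, so the usual energy estimates deteriorate with $K$. We bound the error of a running preconditioner by the dual gap itself. We then remove $K$ by comparison with a run in which distant layers are frozen at their optimal values. **Our results are:**

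1) An accelerated MLOT-Sinkhorn algorithm with global rate $\tanh^2(\Delta/8)$ for all $K$ and all $\tau\ge0$ (Theorem 2).

2) Upper and lower bounds on the minimax error of neighbor-to-neighbor algorithms, which agree up to a factor independent of the number of rounds (Theorem 4). In particular, our rate is optimal for $\tau=0$.

3) An iteration bound that is polynomial in $K$ and $\Delta$ as soon as a single kernel is well conditioned (Corollary 3).

We also show that the original MLOT-Sinkhorn iteration does not always achieve the rate $\vartheta$ (Proposition 1).

## 2 PRELIMINARIES AND RELATED WORK

**Entropic MLOT.** Let $K\ge2$. Fix costs $C_k\in\mathbb R^{n_k\times n_{k+1}}$, positive probability vectors $a_1,a_K$, and weights $\varepsilon>0$, $\tau\ge0$. With $H(P)=-\langle P,\log P-1\rangle$, the problem of [2] is
$$\min_{(P_k),\,(a_k)_{1<k<K}}\ \sum_{k=1}^{K-1}\big(\langle C_k,P_k\rangle-\varepsilon H(P_k)\big)-\tau\sum_{k=2}^{K-1}H(a_k)\quad\text{s.t. }P_k\mathbf 1=a_k,\ P_k^\top\mathbf 1=a_{k+1}.\tag{1}$$
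Its solution is unique and positive. With $S_k=e^{-C_k/\varepsilon}$, the Lagrange conditions read
$$P_k^*=\operatorname{diag}(u_k^*)S_k\operatorname{diag}(v_k^*),\qquad u_k^*\odot v_{k-1}^*=(a_k^*)^{-\tau/\varepsilon}\quad(1<k<K).\tag{2}$$

**Hilbert's Metric.** Write $\operatorname{osc}y=\max y-\min y$ and $d_{\mathcal H}(y,y')=\operatorname{osc}(\log y-\log y')$. Let $\Delta>0$ be an upper bound on all the numbers
$$\Delta_k=\max_{i,i',j,j'}\log\frac{(S_k)_{ij}(S_k)_{i'j'}}{(S_k)_{ij'}(S_k)_{i'j}}.$$
For costs in $[0,L]$, one may take $\Delta=2L/\varepsilon$. Put $\gamma_k=\tanh(\Delta_k/4)$ and $\gamma=\tanh(\Delta/4)$. Birkhoff's theorem [6], applied to matrix scaling in [11], gives
$$d_{\mathcal H}(S_ky,S_ky')\le\min\{\Delta_k,\ \gamma_k\,d_{\mathcal H}(y,y')\}\tag{3}$$
for positive $y,y'$, and likewise for $S_k^\top$. We measure the error by
$$\operatorname{err}=\max_k\max\{d_{\mathcal H}(u_k,u_k^*),\,d_{\mathcal H}(v_k,v_k^*)\}.$$
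If $\operatorname{err}\le\delta$, the couplings normalized to mass one, and hence their marginals, are entrywise correct within a factor $e^{\pm2\delta}$.

**Transport through Intermediate Layers.** For $K=3$ and $\tau=0$, problem (1) is a barycenter problem of the kind treated in [5]. For general $K$ and $\tau=0$, it is the sequentially composed transport of [19]. Theorems 12 and 14 of that paper, with rates $\gamma^2$ for $K=3$ and $\gamma$ in general, are the closest earlier results. Peyré [15] proves sublinear rates for entropic flows on graphs, with polynomial dependence on $1/\varepsilon$.

**Accelerated Scaling.** The optimal parameter for linear overrelaxation is due to Young [20]. For two layers, Thibault et al. [18] obtain the corresponding local Sinkhorn rate, and Lehmann et al. [13] prove global convergence for a restricted range of parameters. Chen and Xu [7] combine global convergence with local acceleration. He [12] bounds the whole unaccelerated trajectory using the spectral gap at the solution. In all these works both marginals are prescribed.

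Our first phase borrows box-constrained steps from Allen-Zhu et al. [1] and Cohen et al. [9]; the former also take these steps by accelerated gradient descent. Our inner loop is the Auslender–Teboulle form of Nesterov's method [3]. The variance bound (11) is a standard self-concordance estimate [4], of a kind used for Sinkhorn in [8].

**Locality.** We use Linial's model of local computation [14]. Rebeschini and Tatikonda [16] relate local algorithms for network flows to decay of correlations, and path graphs are a standard source of communication lower bounds [17]. We compute the exact worst-case decay for the nonlinear MLOT equations.

## 3 OPTIMAL CONVERGENCE FOR ENTROPIC MLOT

### 3.1 The MLOT-Sinkhorn Iteration and a Layerwise Dual

For $\tau=0$, Algorithm 1 of [2] starts from $v_k=\mathbf 1$ and uniform intermediate distributions, and repeats
$$u_k\leftarrow\frac{a_k}{S_kv_k},\qquad v_k\leftarrow\frac{a_{k+1}}{S_k^\top u_k},\qquad a_k\leftarrow\big((S_{k-1}^\top u_{k-1})\odot(S_kv_k)\big)^{1/2}.\tag{4}$$

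**Proposition 1 (Limitation of MLOT-Sinkhorn).** *For every $\gamma\in(0,1)$ there is an instance with $K=3$ on which the error $d_{\mathcal H}(u_1^l,u_1^*)$ of (4) is not $O(\zeta^l)$ for any $\zeta\in(0,\gamma/\sqrt2)$.*

Appendix A contains the proof. At $\gamma=1/4$ we have $\vartheta=9/119<\gamma/\sqrt2$, so Proposition 4 of [2] fails as stated for this iteration. We therefore change the updates.

**Layer Variables.** Put
$$t=\tau/\varepsilon,\qquad \kappa=\frac{t}{2+t},\qquad s=\frac{1-\kappa}{2},\qquad\text{so that }\ t(1-\kappa)=2\kappa.$$
Layer $k$ holds $x_k=(\phi_k,\psi_k)\in\mathbb R^{n_k}\times\mathbb R^{n_k}$, and we set
$$\log u_k=f_k=\phi_k-\kappa\psi_k,\qquad \log v_{k-1}=g_{k-1}=-\phi_k-\kappa\psi_k.$$
The variable $\psi_k$ is omitted at the end layers, and at all layers if $\tau=0$. We minimize the convex function
$$F(x)=\sum_{k=1}^{K-1}\log(u_k^\top S_kv_k)-\langle a_1,\phi_1\rangle+\langle a_K,\phi_K\rangle+t\sum_{k=2}^{K-1}\log\langle\mathbf 1,e^{(1-\kappa)\psi_k}\rangle.$$

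Let $P_k(x)$ and $b_k(x)$ be $\operatorname{diag}(u_k)S_k\operatorname{diag}(v_k)$ and $e^{(1-\kappa)\psi_k}$, each normalized to mass one. The outflow and inflow of layer $k$ are $\alpha_k=P_k\mathbf 1$ and $\beta_k=P_{k-1}^\top\mathbf 1$, with the conventions $\beta_1=a_1$ and $\alpha_K=a_K$. Then
$$\nabla_{\phi_k}F=\alpha_k-\beta_k,\qquad \nabla_{\psi_k}F=\kappa(2b_k-\alpha_k-\beta_k).\tag{5}$$
By (2), the optimal scalings correspond to a minimizer $x^*$, with $\psi_k^*=(\log a_k^*)/(1-\kappa)$.

**Layer Updates.** Let $p_k=\log S_kv_k$ and $q_k=\log S_{k-1}^\top u_{k-1}$. By (5), $F$ is minimized over layer $k$ at $x_k=T_k(x)$, where
$$T_1=\log a_1-p_1,\qquad T_k=\Big(\frac{q_k-p_k}2,\frac{q_k+p_k}2\Big)\quad(1<k<K),\qquad T_K=q_K-\log a_K.\tag{6}$$
At an interior layer this update gives
$$f_k=sq_k-(1-s)p_k,\qquad g_{k-1}=sp_k-(1-s)q_k.\tag{7}$$
The map $T_k$ depends only on layers $k\pm1$. The operation $\mathrm{Sweep}(\omega)$ applies $x_k\leftarrow(1-\omega)x_k+\omega T_k(x)$ first to all odd layers and then to all even layers.

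### 3.2 Accelerated MLOT-Sinkhorn and Its Global Convergence

Let $\mu^*$ be the spectral radius of the Jacobian $T'(x^*)$, acting on vectors modulo constants. Lemma 5 shows that $\mu^*\le\gamma$. The algorithm takes any $\mu\in(0,1)$ with $\mu\ge\mu^*$, so **$\mu=\gamma$ is always admissible**. Define
$$R=1+\Delta,\qquad r=\frac{\mu}{1+\sqrt{1-\mu^2}},\qquad M=\Big\lceil10\sqrt{R+\tfrac1{1-\mu}}\Big\rceil,\qquad \eta=10^{-5}\mu^2r(1-r)^7e^{-\Delta}.$$
Let $N$ be the least positive integer for which $l_0=2+N(M+1)$ satisfies
$$800R^2\,l_0\,e^{5\Delta-N/(16R)}\le(1-\mu)\eta^2.\tag{8}$$

**Algorithm 1: Accelerated MLOT-Sinkhorn**

1. Set $x=0$ and perform $\mathrm{Sweep}(1)$.
2. Repeat the following stage $N$ times.
   - At the current $x$, form the weight vector $w$. It equals $\alpha_k+\beta_k$ on $\phi_k$ and $\kappa^2(\alpha_k+\beta_k)+\kappa(1-\kappa)b_k$ on $\psi_k$.
   - Set $h=z=0$. For $j=0,\dots,M-1$, with $\theta=2/(j+2)$, compute in order
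   $$y\leftarrow(1-\theta)h+\theta z,\qquad z\leftarrow\operatorname{clip}_{[-\frac18,\frac18]}\Big(z-\tfrac{j+1}{22}\nabla F(x+y)\oslash w\Big),\qquad h\leftarrow(1-\theta)h+\theta z.$$
   - Set $x\leftarrow x+h$ and perform $\mathrm{Sweep}(1)$.
3. Set $x\leftarrow T(x)$ on all layers simultaneously.
4. Repeat $\mathrm{Sweep}(1+r^2)$.

An *iteration* is one sweep, one gradient step, or Step 3. The weights come from the first gradient evaluation of each stage. Like (4), an iteration costs one product with each $S_k$, one with each $S_k^\top$, and $O(\sum_kn_k)$ further operations.

**Theorem 2 (Global convergence).** *Let $K\ge2$, $\varepsilon>0$ and $\tau\ge0$. For every $l\ge0$, after $l_0+l$ iterations of Algorithm 1,*
$$\operatorname{err}\le(l+1)^3\left(\frac{1-\sqrt{1-\mu^2}}{1+\sqrt{1-\mu^2}}\right)^{l}.$$
*With $\Lambda=R+\log\frac1{\mu(1-\mu)}$, we have $l_0=O\big(R\Lambda\sqrt{R+1/(1-\mu)}\big)$. Accuracy $\delta\in(0,1)$ is reached within*
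$$O\Big(R\Lambda\sqrt{R+\tfrac1{1-\mu}}+\frac{\log(1/\delta)}{\sqrt{1-\mu}}\Big)$$
*iterations. In particular, $\mu=\gamma$ gives the rate $\tanh^2(\Delta/8)$ and, for $\Delta\ge1$, the count $O\big(e^{\Delta/4}(\Delta^2+\log(1/\delta))\big)$. All implied constants are absolute.*

Appendices B and C give the proof. Table 1 compares the rates.

| Guarantee | Scope | $\gamma=0.25$ | $0.5$ | $0.9$ | $0.99$ |
|---|---|---|---|---|---|
| As stated in [2, Prop. 4] | $\tau=0$ | 0.076 | 0.455 | none | none |
| [19, Thm. 14] | $\tau=0$ | 0.250 | 0.500 | 0.900 | 0.990 |
| [19, Thm. 12] | $\tau=0$, $K=3$ | 0.063 | 0.250 | 0.810 | 0.980 |
| Theorem 2 | all $\tau$ and $K$ | **0.016** | **0.072** | **0.393** | **0.753** |

Table 1: Global rates per iteration, evaluated from the formulas.

The rates in Table 1 are governed by the worst kernel. Theorem 2 also gives a bound in which only the best kernel enters exponentially.

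**Corollary 3 (One good kernel suffices).** *Let*
$$\Gamma=1+4K^2(1+\tau/\varepsilon)+\frac{4K}{1-\min_k\gamma_k}.$$
*Then $\mu=1-1/\Gamma$ is admissible, and accuracy $\delta$ is reached within*
$$O\big(R(R+\log\Gamma)\sqrt{R+\Gamma}+\sqrt\Gamma\log(1/\delta)\big)$$
*iterations.*

This is proved in Appendix D.

### 3.3 Optimality of the Rate

In a *local algorithm*, each layer is a processor. It knows $\varepsilon,\tau,\Delta,K$, its index and its adjacent kernels. An end layer also knows its marginal. In one round, each layer may perform any computation and send arbitrary messages to its neighbors. At the end, layer $k$ outputs $u_k$ and $v_{k-1}$.

Apart from initialization, an iteration of (4), of [19], or of Algorithm 1 takes at most two rounds.

Let $E_m$ be the infimum, over deterministic local algorithms with $m$ rounds, of the worst-case error. The worst case is over all instances, of any depth, with $\max_k\Delta_k\le\Delta$. Define $\lambda\in(0,1)$ by
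$$\frac{\lambda+\lambda^{-1}}2=\frac{1-\kappa\gamma^2}{(1-\kappa)\gamma}=1+\frac{1+\kappa\gamma}{1-\kappa}\cdot\frac{1-\gamma}{\gamma}.\tag{9}$$

**Theorem 4 (Minimax rate).** *For all $\Delta>0$, $\tau\ge0$ and $m\ge0$,*
$$0.45\,\lambda^{m+1}\le E_m\le\frac{2\Delta}{\gamma}\,\lambda^m.$$
*The lower bound already holds with two points per layer, even if every layer knows all the kernels.*

Appendix E contains the proof. For $\tau=0$, equation (9) gives $\lambda=\tanh(\Delta/8)$. The optimal rate per two rounds is therefore exactly that of Theorem 2 with $\mu=\gamma$. As $\delta\to0$, Algorithm 1 uses $1+o(1)$ times the least possible number of rounds.

For $\tau>0$, this factor is at most $\sqrt{1+\tau/\varepsilon}+o(1)$. Indeed, $\frac{1+\kappa\gamma}{1-\kappa}\le1+t$, and $\cosh(cy)-1\ge c^2(\cosh y-1)$ for $c\ge1$. So (9) yields $\log(1/\lambda)\le\sqrt{1+t}\,\log\coth(\Delta/8)$.

## 4 CONCLUSION AND LIMITATIONS

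Entropic MLOT can be solved at the global rate $\tanh^2(\Delta/8)$ with Sinkhorn-cost iterations, uniformly in depth and dimension. For $\tau=0$, no local algorithm has a better depth-uniform rate.

The lower bound uses chains whose length grows with the number of rounds. It does not constrain methods at fixed depth or methods with global communication, such as Newton's method. For $\tau>0$, we attain the exact minimax rate only with unrestricted local computation, and we leave open whether Sinkhorn-cost iterations can attain it. We do not claim that the start-up length $l_0$ is optimal. The analysis assumes exact arithmetic, and we report no experiments.

## A PROOF OF THE LIMITATION OF MLOT-SINKHORN

For a positive $y\in\mathbb R^2$, write $\ell(y)=\log(y_1/y_2)$. Define
$$G=\frac12\begin{pmatrix}1+\gamma&1-\gamma\\1-\gamma&1+\gamma\end{pmatrix},\qquad \chi(z)=2\operatorname{artanh}\big(\gamma\tanh(z/2)\big).$$
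The kernel $G$ has Birkhoff coefficient $\gamma$, and $\ell(Gy)=\chi(\ell(y))$. The function $\chi$ is odd and strictly increasing, with $\chi'(0)=\gamma$.

Take uniform $a_1,a_3$ and the kernels
$$S_1=G\operatorname{diag}(1,\tfrac12),\qquad S_2=\operatorname{diag}(\tfrac12,1)\mathbf 1\mathbf 1^\top.$$
Conditions (2) hold with $u_1^*,v_2^*\propto\mathbf 1$, $v_1^*\propto(1,2)$ and $u_2^*\propto(2,1)$.

Put $X_l=\ell(u_1^l)$, $Y_l=\ell(v_1^l)+\log2$ and $A_l=\ell(a_2^l)$. Then $d_{\mathcal H}(u_1^l,u_1^*)=|X_l|$, and (4) becomes
$$X_{l+1}=-\chi(Y_l),\qquad Y_{l+1}=A_l-\chi(X_{l+1}),\qquad A_{l+1}=\tfrac12\chi(X_{l+1}).$$
Consequently,
$$Y_{l+1}=\chi(\chi(Y_l))-\tfrac12\chi(\chi(Y_{l-1})),\qquad (Y_{-1},Y_0)=(0,\log2).$$

The map $(Y_{l-1},Y_l)\mapsto(Y_l,Y_{l+1})$ is injective and fixes the origin, so the orbit never reaches the origin. Its Jacobian there has characteristic polynomial $z^2-\gamma^2z+\gamma^2/2$, with nonreal roots of modulus $\gamma/\sqrt2$. In a suitable norm, this Jacobian is $\gamma/\sqrt2$ times an isometry.

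Suppose $X_l=O(\zeta^l)$ with $\zeta<\gamma/\sqrt2$. Then $Y_l=O(\zeta^l)$, so the orbit converges to the origin. The ratios of its successive norms must then tend to $\gamma/\sqrt2$, which contradicts $Y_l=O(\zeta^l)$. ∎

## B PROPERTIES OF THE LAYERWISE DUAL

Adding a constant to any $\phi_k$ or $\psi_k$ leaves $F$ unchanged and changes $T$ only by constants. We identify vectors that differ in this way, except when using the box and the weighted norm in Appendix C.1. With this identification, $T(x^*)=x^*$.

For a direction $h$, we write $\phi_k,\psi_k,f_k,g_k$ for its components, and $|h|$ for the largest oscillation of any $\phi_k$ or $\psi_k$. Thus $\operatorname{osc}f_k,\operatorname{osc}g_k\le2|h|$, and $\operatorname{err}\le2|x-x^*|$. By (3) and (6), the output of $\mathrm{Sweep}(1)$ always satisfies $|x-x^*|\le\Delta$.

Variances on layer $k$ are taken under $a_k^*$, and joint moments of $f_k(i)$ and $g_k(j)$ under $P_k^*$. The Hessian form of $F$ at $x^*$ is
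$$Q(h)=\sum_{k<K}\operatorname{Var}(f_k\oplus g_k)+2\kappa(1-\kappa)\sum_{1<k<K}\operatorname{Var}\psi_k.$$
Its block-diagonal part, with one block per layer, defines a Euclidean norm:
$$\begin{aligned}\|h\|_*^2&=\sum_{k<K}(\operatorname{Var}f_k+\operatorname{Var}g_k)+2\kappa(1-\kappa)\sum_{1<k<K}\operatorname{Var}\psi_k\\&=\operatorname{Var}\phi_1+\operatorname{Var}\phi_K+2\sum_{1<k<K}(\operatorname{Var}\phi_k+\kappa\operatorname{Var}\psi_k).\end{aligned}$$
Since $\operatorname{Var}y\le(\operatorname{osc}y)^2/4$, each layer contributes at most $|h|^2$ to the last expression.

**Lemma 5.** *The operator $J=T'(x^*)$ is self-adjoint for $\|\cdot\|_*$. Moreover, $1-\mu^*=\min_{h\ne0}Q(h)/\|h\|_*^2$ and $\mu^*\le\gamma$.*

*Proof.* Differentiating the optimality condition that defines each $T_k$ gives $\langle h,Jh'\rangle_*=\langle h,h'\rangle_*-Q(h,h')$. Hence $J$ is self-adjoint. It exchanges odd and even layers, so its spectrum is symmetric about zero. This proves the formula for $1-\mu^*$.

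The derivatives of $p_k$ and $q_{k+1}$ at $x^*$ are the conditional expectations $g\mapsto\mathbb E[g\mid i]$ and $f\mapsto\mathbb E[f\mid j]$ under $P_k^*$. They are adjoint, and by (3) each contracts oscillation by $\gamma_k$. Every eigenvalue of their product on centered functions is therefore at most $\gamma_k^2$. Thus
$$|\operatorname{Cov}(f_k,g_k)|\le\gamma_k\sqrt{\operatorname{Var}f_k\operatorname{Var}g_k}.\tag{10}$$
Since $\langle h,Jh\rangle_*=-2\sum_k\operatorname{Cov}(f_k,g_k)$, we obtain $\mu^*\le\gamma$. ∎

**Lemma 6.** *The gap $D(x)=F(x)-F(x^*)$ equals*
$$\sum_{k<K}\mathrm{KL}(P_k^*\,|\,P_k(x))+t\sum_{1<k<K}\mathrm{KL}(a_k^*\,|\,b_k(x)).$$
*If $|x-x^*|\le\Delta$, then $\|x-x^*\|_*^2\le4RD(x)/(1-\mu)$. If, in addition, $x=x^*$ outside a set $I$ of layers, then $D(x)\le10\Delta|I|$.*

*Proof.* Since $\nabla F(x^*)=0$, the gap is a Bregman divergence. The identity follows by computing this divergence for each log-sum-exp term.

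Let $\pi'\propto\pi e^y$ with $\operatorname{osc}y\le d$. The function $\Phi(z)=\log\mathbb E_\pi e^{zy}$ satisfies $|\Phi'''|\le d\,\Phi''$, so $\Phi''(z)\ge e^{-dz}\operatorname{Var}_\pi y$ for $z\ge0$. Therefore
$$d\ge\mathrm{KL}(\pi|\pi')=\int_0^1(1-z)\Phi''(z)\,dz\ge\frac{e^{-d}+d-1}{d^2}\operatorname{Var}_\pi y\ge\frac{\operatorname{Var}_\pi y}{2+d}.\tag{11}$$
The last step uses $e^{-d}\ge(2-d)/(2+d)$.

We may take $d=4\Delta$ for the couplings and $d=(1-\kappa)\Delta$ for the vectors $b_k$. The lower bound in (11) gives $D(x)\ge Q(x-x^*)/(4R)$, and Lemma 5 applies. For the last claim, at most $2|I|$ couplings contribute, each at most $4\Delta$. At most $|I|$ other terms contribute, each at most $t(1-\kappa)\Delta\le2\Delta$. ∎

**Lemma 7.** *For every $h$,*
$$|Jh|\le2e^{\Delta/2}\|h\|_*,\qquad |T(x^*+h)-x^*-Jh|\le\tfrac12|h|^2.$$
*If $|h|\le\Delta$, then also $|T(x^*+h)-x^*|\le2e^{5\Delta/2}\|h\|_*$.*

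*Proof.* By (6) and symmetry, it suffices to prove the corresponding oscillation bounds for
$$(p_k-p_k^*)_i=\log\mathbb E[e^{g}\mid i],$$
where $g$ is the centered $g_k$-component of $h$.

Write $P=P_k^*$. Summing $P_{ij}P_{i'j'}\le e^\Delta P_{ij'}P_{i'j}$ over $i',j'$ gives $P_{ij}\le e^\Delta(a_k^*)_i(a_{k+1}^*)_j$. By Cauchy–Schwarz,
$$\mathbb E[\,|g|\mid i]\le e^{\Delta/2}\|h\|_*,$$
which proves the first bound. Hoeffding's lemma gives
$$0\le\log\mathbb E[e^g\mid i]-\mathbb E[g\mid i]\le(\operatorname{osc}g)^2/8\le|h|^2/2,$$
which proves the second. If $|h|\le\Delta$, the entries of $g$ lie in $[-2\Delta,2\Delta]$. Then
$$-\mathbb E[\,|g|\mid i]\le\log\mathbb E[e^g\mid i]\le e^{2\Delta}\,\mathbb E[\,|g|\mid i],$$
which proves the third. ∎

## C PROOF OF GLOBAL CONVERGENCE

### C.1 Progress with Unknown Intermediate Distributions

For a set $I$ of layers, the *run frozen outside $I$* holds $x_k=x_k^*$ and $h_k=z_k=0$ for all $k\notin I$. On $I$ it follows Algorithm 1. This run serves only in the analysis.

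**Lemma 8.** *In every such run, each stage multiplies $D(x)$ by at most $1-1/(16R)$.*

*Proof.* A stage starts after $\mathrm{Sweep}(1)$, so $|x-x^*|\le\Delta$. Write $D=D(x)$ and $\|h\|_w^2=\sum_iw_ih_i^2$. Let $\mathcal B$ be the set of vectors supported on $I$ with entries in $[-\frac18,\frac18]$.

*Smoothness.* For $y\in\mathcal B$, we have $P_k(x+y)\le e\,P_k(x)$ and $b_k(x+y)\le e\,b_k(x)$ entrywise. Bound each variance in the Hessian by a second moment. Then use $(f+g)^2\le2f^2+2g^2$ and $(\phi\pm\kappa\psi)^2\le2\phi^2+2\kappa^2\psi^2$. This gives
$$\nabla^2F(x+y)\preceq4e\operatorname{diag}(w)\preceq11\operatorname{diag}(w).$$

*The inner loop.* Let $\Psi(h)=F(x+h)$, $c_j=(j+1)/22$ and $A_j=j(j+1)/44$. Then $A_{j+1}=A_j+c_j$, $\theta=c_j/A_{j+1}$ and $11A_{j+1}\theta^2\le1$. Write $h^j,z^j,y^j$ for the inner iterates, and let $\Psi_j$ be the tangent affine function of $\Psi$ at $y^j$. For every $\bar h\in\mathcal B$,
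$$\begin{aligned}A_{j+1}\Psi(h^{j+1})&\le A_j\Psi(h^j)+c_j\Psi_j(z^{j+1})+\tfrac12\|z^{j+1}-z^j\|_w^2\\&\le A_j\Psi(h^j)+c_j\Psi(\bar h)+\tfrac12\|\bar h-z^j\|_w^2-\tfrac12\|\bar h-z^{j+1}\|_w^2.\end{aligned}$$
The first line uses smoothness and convexity. The second uses convexity and the fact that $z^{j+1}$ minimizes $c_j\Psi_j+\frac12\|\cdot-z^j\|_w^2$ over $\mathcal B$. Summing over $j$ yields
$$\Psi(h^M)\le\Psi(\bar h)+22\|\bar h\|_w^2/M^2.\tag{12}$$

*The comparison point.* Take $\bar h=(x^*-x)/(8R)$, with each component on layer $k$ centered under $a_k^*$. Then $\bar h\in\mathcal B$. By convexity and invariance under constants,
$$D(x+\bar h)\le\Big(1-\frac1{8R}\Big)D.$$

*Changing the weights.* For probability vectors $\pi$ and $a$, we have $\pi_i\le2a_i+2(\sqrt{\pi_i}-\sqrt{a_i})^2$ and $\sum_i(\sqrt{\pi_i}-\sqrt{a_i})^2\le\mathrm{KL}(a|\pi)$. Hence, for $\|y\|_\infty\le\frac18$,
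$$\mathbb E_\pi y^2\le2\,\mathbb E_ay^2+\mathrm{KL}(a|\pi)/32.$$
Apply this with $a=a_k^*$ and $\pi=\alpha_k,\beta_k,b_k$. We obtain
$$\|\bar h\|_w^2\le4\|\bar h\|_*^2+\frac1{32}\sum_k\Big(2\,\mathrm{KL}(a_k^*|\alpha_k)+2\,\mathrm{KL}(a_k^*|\beta_k)+\kappa(1-\kappa)\mathrm{KL}(a_k^*|b_k)\Big).$$
Taking marginals does not increase relative entropy, each coupling has two marginals, and $\kappa(1-\kappa)\le t$. By Lemma 6, the sum is at most $4D$. The norm bound in that lemma now gives
$$\|\bar h\|_w^2\le\frac{D}{4R(1-\mu)}+\frac D8\le\frac{D}{4R}\Big(R+\frac1{1-\mu}\Big).$$

The last term of (12) is thus at most $22D/(400R)\le D/(16R)$. The closing sweep consists of exact block minimizations, so it does not increase $F$. ∎

### C.2 Removing the Dependence on Depth

**Lemma 9.** *After Step 3 of Algorithm 1, $|x-x^*|\le\eta$.*

*Proof.* Fix a layer $k$, and let $I$ consist of the layers within distance $2l_0$ of $k$. Then $|I|\le5l_0$.

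Compare the actual run with the run frozen outside $I$. Initially they agree on $I$. Every operation on a layer, including the normalization of $\alpha_k,\beta_k,b_k$, uses only that layer and its neighbors. By induction, after $m$ rounds the two runs agree at all layers whose distance from the complement of $I$ exceeds $m$. Steps 1–3 take at most $2l_0$ rounds, so both runs produce the same value at layer $k$.

In the frozen run, Lemmas 6 and 8 give $D\le50Rl_0e^{-N/(16R)}$ before Step 3. By Lemmas 7 and 6, after Step 3 that run satisfies
$$|x-x^*|^2\le4e^{5\Delta}\cdot\frac{4R}{1-\mu}\cdot50Rl_0e^{-N/(16R)}\le\eta^2,$$
where the last inequality is (8). Since $k$ was arbitrary, the lemma follows. ∎

### C.3 Overrelaxation Uniformly in Depth

Let $U_m$ be the Chebyshev polynomials of the second kind: $U_{-1}=0$, $U_0=1$ and $U_{m+1}(z)=2zU_m(z)-U_{m-1}(z)$. They satisfy $|U_m|\le m+1$ on $[-1,1]$. Put $B=2e^{\Delta/2}/\mu$.

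**Lemma 10.** *For all $m\ge0$ and all $h$, we have $|U_m(J/\mu)h|\le B(m+1)^3|h|$.*

*Proof.* Write $U_m(z)=U_m(0)+zV_m(z)$. Then $V_0=0$, $V_1=2$ and $V_m=2U_{m-1}-V_{m-2}$. Hence $|V_m|\le(m+1)^2/2$ on $[-1,1]$.

Layer $k$ of $U_m(J/\mu)h$ depends only on the layers of $h$ within distance $m$ of $k$. To bound it, we may set all other layers to zero. Then $\|h\|_*\le\sqrt{2m+1}\,|h|\le(m+1)|h|$. Lemmas 5 and 7 and the spectral theorem give
$$|U_m(J/\mu)h|\le|h|+B\|V_m(J/\mu)h\|_*\le\big(1+\tfrac B2(m+1)^3\big)|h|.$$
Since $B\ge2$, the claim follows. ∎

*Proof of Theorem 2.* Let $e_{-1}$ and $e_0$ be the odd and even parts of $x-x^*$ at the start of Step 4. Both have norm at most $\eta$ by Lemma 9. For $m\ge1$, let $e_m$ be the error on the layers updated in the $m$-th half-sweep, extended by zero.

Since $1+r^2=2r/\mu\le2$, Lemma 7 gives
$$e_{m+1}=\frac{2r}\mu Je_m-r^2e_{m-1}+\xi_m,\qquad|\xi_m|\le|e_m|^2.$$
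With all polynomials evaluated at $J/\mu$, the solution is
$$e_m=r^mU_me_0-r^{m+1}U_{m-1}e_{-1}+\sum_{j=0}^{m-1}r^{m-1-j}U_{m-1-j}\,\xi_j.$$

We show by induction that $|e_m|\le3B\eta(m+1)^3r^m$ for $m\ge0$. Lemma 10 and the induction hypothesis yield
$$|e_m|\le B\eta(m+1)^3r^m\Big(2+\frac{9B^2\eta}{r}\sum_{j\ge0}(j+1)^6r^j\Big).$$
The series is at most $720/(1-r)^7$. By the choice of $\eta$, the second term in parentheses is at most $9\cdot4\cdot720\cdot10^{-5}<1$. This closes the induction.

After $l\ge1$ sweeps, the error consists of $e_{2l-1}$ and $e_{2l}$. Therefore
$$\operatorname{err}\le6B\eta(2l+1)^3r^{2l-1}\le\frac{48B\eta}{r}(l+1)^3r^{2l}\le(l+1)^3r^{2l}.$$
For $l=0$, we have $\operatorname{err}\le2\eta\le1$. Since $r^2=\frac{1-\sqrt{1-\mu^2}}{1+\sqrt{1-\mu^2}}$, this is the stated error bound.

It remains to count iterations. From $\mu/2\le r\le\mu$ we get $\log(1/\eta)=O(\Lambda)$. Because $l_0\le2NM$ and $N\le32Re^{N/(32R)}$, condition (8) holds as soon as
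$$N\ge32R\log\frac{51200\,R^3Me^{5\Delta}}{(1-\mu)\eta^2}.$$
Thus $N=O(R\Lambda)$ and $l_0=O(R\Lambda M)$. Also, $\log r^{-2}=2\operatorname{artanh}\sqrt{1-\mu^2}\ge2\sqrt{1-\mu}$. Hence
$$(l+1)^3r^{2l}=O\big((1-\mu)^{-3/2}e^{-l\sqrt{1-\mu}}\big),$$
which gives the count for accuracy $\delta$.

Finally, for $\mu=\gamma$ we have $r=\tanh(\Delta/8)$ and $1/(1-\gamma)=(1+e^{\Delta/2})/2$. If $\Delta\ge1$, then $R$ and $\Lambda$ are both $O(\Delta)$. ∎

## D PROOF OF THE BOUND WITH ONE GOOD KERNEL

For a direction $h$, let $\sigma_k$ and $\sigma_k'$ be the standard deviations of $f_k$ and $g_k$. Put
$$Q_k=\operatorname{Var}(f_k\oplus g_k),\qquad Q_k'=2\kappa(1-\kappa)\operatorname{Var}\psi_k,$$
so that $Q(h)=\sum Q_k+\sum Q_k'$. By (10),
$$Q_k\ge(\sigma_k-\sigma_k')^2,\qquad Q_k\ge(1-\gamma_k)\big(\sigma_k^2+(\sigma_k')^2\big).$$
At an interior layer,
$$(\sigma_k-\sigma_{k-1}')^2\le\operatorname{Var}(f_k+g_{k-1})=4\kappa^2\operatorname{Var}\psi_k=tQ_k'.$$

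By Cauchy–Schwarz, the sequence $\sigma_1,\sigma_1',\sigma_2,\sigma_2',\dots$ has total variation at most $\sqrt{K(1+t)Q(h)}$. One of its terms is at most $\sqrt{Q(h)/(1-\min_k\gamma_k)}$. So the square of every term is at most
$$2Q(h)\Big(K(1+t)+\frac1{1-\min_k\gamma_k}\Big).$$
There are fewer than $2K$ terms, and adding $\sum Q_k'\le Q(h)$ gives $\|h\|_*^2\le\Gamma Q(h)$. Lemma 5 yields $\mu^*\le1-1/\Gamma$, and Corollary 3 follows from Theorem 2. ∎

## E PROOF OF THE MINIMAX RATE

Both bounds use the linear system
$$X_j=\gamma\big(sX_{j-1}+(1-s)Z_j\big),\qquad Z_{j-1}=\gamma\big((1-s)X_{j-1}+sZ_j\big),\qquad1<j<K.\tag{13}$$
Put $c=\gamma(1-s)/(1-\gamma s\lambda)\in(0,1)$. Equation (9) is equivalent to
$$(1-\gamma s\lambda)(1-\gamma s/\lambda)=\gamma^2(1-s)^2.$$
It follows that $c=\gamma(1-s+sc\lambda)$ and $1=\gamma(s/\lambda+(1-s)c)$. Hence both $(X_j,Z_j)=\lambda^j(1,c)$ and $(X_j,Z_j)=\lambda^{-j}(c,1)$ solve (13).

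### E.1 The Lower Bound

Take $K=2m+3$ and $S_j=G$ for all $j$, with $G,\chi,\ell$ as in Appendix A. Put $X_j=\ell(u_j)$ and $Z_j=-\ell(v_j)$. By (7), optimality at the interior layers means
$$X_j=s\chi(X_{j-1})+(1-s)\chi(Z_j),\qquad Z_{j-1}=(1-s)\chi(X_{j-1})+s\chi(Z_j).\tag{14}$$
Write $W=(X,Z)$. On all coordinates other than $X_1$ and $Z_{K-1}$, systems (13) and (14) read $W=\gamma\mathcal AW$ and $W=\mathcal A\chi(W)$. Each row of $\mathcal A$ is a probability vector.

For $z\in[0,1]$, we have $\sinh^2(z/2)\le0.3z^2$. Thus
$$\chi'(z)=\frac{\gamma}{1+(1-\gamma^2)\sinh^2(z/2)}\ge\gamma-0.3\gamma(1-\gamma^2)z^2,$$
and so $\chi(z)\ge\gamma z-0.1\gamma(1-\gamma^2)z^3$.

Let $V_j=\lambda^{j-1}(1,c)$ and $Y=0.9V+0.1V^3$, with entrywise powers. Then $0\le Y\le V\le1$. Jensen's inequality gives $\mathcal A(V^3)\ge(\mathcal AV)^3=V^3/\gamma^3$. Therefore
$$\mathcal A\chi(Y)\ge\gamma\mathcal AY-0.1\gamma(1-\gamma^2)\mathcal A(V^3)=0.9V+0.1\gamma^3\mathcal A(V^3)\ge Y.$$
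Iterate the monotone map $W\mapsto\mathcal A\chi(W)$ from $Y$, keeping $X_1$ and $Z_{K-1}$ fixed. The iterates increase and stay in $[0,1]$. Their limit solves (14) and has $X_{m+2}\ge0.9\lambda^{m+1}$.

Form the scalings with these log-ratios, and define the end marginals by $a_1=\alpha_1$ and $a_K=\beta_K$. All gradients in (5) then vanish. By the identity in Lemma 6, these are the optimal scalings of the resulting instance, up to scalar factors.

Compare this instance with the one that has the same kernels and uniform end marginals, whose optimal scalings are constant. Layer $m+2$ is at distance $m+1$ from both ends, so after $m$ rounds it gives the same output on the two instances. The two correct values of $u_{m+2}$ are at Hilbert distance at least $0.9\lambda^{m+1}$. By the triangle inequality, the error on one instance is at least $0.45\lambda^{m+1}$.

### E.2 The Upper Bound

In $m$ rounds, layer $k$ can collect the data of all layers in $I=\{j:|j-k|\le m\}$. It sets $x_j=0$ outside $I$ and solves $x_j=T_j(x)$ for $j\in I$, modulo constants. A solution exists because, by (3), (6) and (7), this map is a $\gamma$-contraction for the largest oscillation of the $f$- and $g$-variables. Layer $k$ outputs its own part of the solution.

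We bound the error in $u_k$ for $k<K$. The argument for $v_{k-1}$ is its mirror image.

For the variables belonging to layers in $I$, put $X_j=d_{\mathcal H}(u_j,u_j^*)$ and $Z_j=d_{\mathcal H}(v_j,v_j^*)$. Assign the value $\Delta/\gamma$ to the boundary coordinates $X_{k-m-1}$ and $Z_{k+m}$, when they exist. By (3) and (7), the relations (13) hold with $\le$ at every interior layer $j\in I$. In addition, $X_1\le\gamma Z_1$ if $1\in I$, and $Z_{K-1}\le\gamma X_{K-1}$ if $K\in I$.

Define
$$(\bar X_j,\bar Z_j)=\frac\Delta\gamma\lambda^m\big(\lambda^{j-k}(1,c)+\lambda^{k-j}(c,1)\big).$$
This solves (13) and dominates the two boundary values. It satisfies $\bar X_j\ge\bar Z_j$ for $j\le k$ and $\bar Z_j\ge\bar X_j$ for $j\ge k$. In particular, $\bar X_1\ge\gamma\bar Z_1$ and $\bar Z_{K-1}\ge\gamma\bar X_{K-1}$.

Let $\nu$ be the largest coordinate of $(X-\bar X,Z-\bar Z)$ among the variables in $I$. Subtracting the two sets of relations gives $\nu\le\gamma\max(\nu,0)$, so $\nu\le0$. Hence
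$$d_{\mathcal H}(u_k,u_k^*)\le\bar X_k\le\frac{2\Delta}{\gamma}\lambda^m.\qquad∎$$
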